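# Sufficient Representations and Minimax Tests for Monotone Relational Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

A test of relational dependence asks whether an attribute of a node depends on the multiset of its neighbors' attributes. The function that aggregates this multiset is rarely known. We show that monotonicity can largely replace that knowledge, with no smoothness assumption. Suppose that each of $d$ neighbors carries $p$ real attributes, drawn independently across neighbors. Then every bounded symmetric monotone function of the neighbors is close in mean square to a sparse polynomial in one fixed histogram, whose number of cells is polylogarithmic in $d$. We also determine the minimax testing rates on a single network with $n$ nodes. For marginal independence the rate is $(\log d)^{p/2}/\sqrt n$, and one explicit aggregate attains it. For independence given a relational variable the rate is, up to powers of $\log\log n$, equal to $\log d/(\log n)^{3/2}$ if $p=1$ and to $(\log d)^{p/2}/(\log n)^{p/(2p-2)}$ if $p\ge2$.

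## 1 Introduction

In relational data, one variable of an independence query is often a multiset, such as the attributes of a person's friends. It is usually reduced to a few numbers before testing, and the conclusion depends on the reduction.

**Example 1.** *A farmer sees her neighbors' yields and decides whether to adopt their seed. Is her decision independent of those yields?*

She may respond to the best yield, to the average, or to the number of yields above some bar. She may require the third best yield to pass a level that falls as the median rises. The analyst does not know which.

Ahsan, Fatemi, Arbour and Zheleva [2022] asked for a representation of the multiset that is sufficient whatever the mechanism, and for tests built on it. Their method, NIRD, averages a kernel feature map over the neighbors. Their convergence result concerns the marginal statistic on networks of bounded degree, and it has no rate. This leaves three questions. First, can a small representation be sufficient when the degree is large? Second, how many more nodes are needed when the mechanism is unknown? Third, when can one condition on a relational variable?

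Some restriction on the mechanism is unavoidable. All the rules in Example 1 are *monotone*, as are threshold models of contagion [Granovetter, 1978]. We answer the three questions for the class of all monotone mechanisms. The contributions are:

1. A fixed representation of dimension $\operatorname{polylog} d$ that is sufficient, to any fixed accuracy, for the whole class (Theorem 1).
2. An exact marginal test whose sample size exceeds the parametric one by a factor $(\log d)^p$, and a proof that this factor is necessary (Theorem 2).
3. A uniformly valid conditional test, with a lower bound that matches it up to powers of $\log\log n$ (Theorem 3).

The third result shows a transition. A scalar relational confounder can be adjusted for even at degree $n^{0.99}$. With $p\ge3$ attributes, adjustment becomes impossible near $\log d=(\log n)^{1/(p-1)}$.

## 2 Related Work

Kernel tests for relational variables are due to Lee and Honavar [2017] and Ahsan et al. [2022], who give no power guarantee as the degree grows. Comola et al. [2026] test for spillovers that act through unknown univariate functions. Gao et al. [2026] prove impossibility results for specification tests of exposure mappings.

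Conditional independence is untestable without restrictions [Shah and Peters, 2020]. Hore et al. [2025] introduced monotonicity as such a restriction, and theirs is the closest work on testing. Their test is valid for any partial order and needs only one monotone response. It compares ordered pairs of observations, and its power is characterized for a scalar conditioning variable. Our conditioning variable is a multiset of growing size. Our statistic is a residual covariance, as in NIRD and in Shah and Peters [2020].

Sum pooling needs dimension at least $d$ to approximate all continuous symmetric functions uniformly [Wagstaff et al., 2022; see also Syed et al., 2026]. Monotone functions without symmetry also have a cost polynomial in $d$. On $d$ bits they can be learned with error about $\sqrt d/\log n$, up to logarithms [Bshouty and Tamon, 1996], and Blum et al. [1998] give lower bounds. Biau [2026] removes the dependence on $d$ by assuming bounded total influence, which excludes majority rule. We show that symmetry and monotonicity together reduce the cost to a power of $\log d$.

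Several of our tools have precedents. Lemma 1 is related to the $L^1$ Poincaré inequalities of Talagrand [1993] and Bobkov and Götze [1999]. The link between noise stability and correlation with sums goes back to Benjamini et al. [1999]. Wager and Athey [2018] meet a factor $(\log d)^p$ in the Hájek projection of regression trees. Our conditional lower bound uses a Poisson form of Talagrand's [1996] random monotone formula and the standard Gumbel-max coupling.

## 3 Problem Definition

Let $G$ be a fixed undirected graph on $n$ nodes, with adjacency matrix $A$, neighborhoods $N(i)$ and degrees $d_i$. Assume that the least degree is $d_{\min}\ge1$ and the largest is $d\ge2$. Node $j$ has an attribute $Z_j\in(0,1)^p$, and we write $\mathbf Z=(Z_j)_j$. The relational variable of node $i$ is the multiset $\sigma_i=\{Z_j:j\in N(i)\}$.

**Definition 1 (Monotone Mechanism).** The class $\mathcal M_d$ consists of the Borel functions $f:((0,1)^p)^d\to[0,1]$ that are symmetric in their $d$ arguments and nondecreasing in every coordinate.

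**A 1.** The $Z_j$ are i.i.d. with an unknown law $\mu$ whose density lies in $[1/B,B]$.

Increasing transformations of the coordinates preserve $\mathcal M_d$. So A1 says that the attribute law is known up to a bounded factor of a continuous product law.

**A 2.** A response $\mathbf Y\in[0,1]^n$ satisfies $\mathbb E[Y_i\mid\mathbf Z]=f_i(\sigma_i)$ for unknown $f_i\in\mathcal M_{d_i}$, and $\operatorname{Cov}(\mathbf Y\mid\mathbf Z)\preceq\Lambda I$ for some $\Lambda\ge1$.

Instances are therefore dependent both through shared neighbors and through correlated noise. Independent noise satisfies A2 with $\Lambda=1$.

**Definition 2 (Strength of Dependence).** For responses $\mathbf X$ and $\mathbf Y$, let
$$\rho=\frac1n\sum_i\mathbb E\,|f_i(\sigma_i)-\mathbb EY_i|,\qquad \theta=\frac1n\sum_i\mathbb E\operatorname{Cov}(X_i,Y_i\mid\sigma_i).$$

For binary $Y_i$, the $i$th term of $\rho$ is the total variation distance between the law of $(Y_i,\sigma_i)$ and the product of its marginals. The hypothesis that $X_i\perp Y_i\mid\sigma_i$ for all $i$ implies $\theta=0$. These two problems are Cases 1 and 3 of Ahsan et al. [2022]. The conditional problem needs one more assumption.

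**A 3.** Both $\mathbf X$ and $\mathbf Y$ satisfy A2. The law of $(X_i,Y_i)$ given $\mathbf Z$ is a function of $\sigma_i$, the same for all nodes. The residuals $\xi_i=X_i-\mathbb E[X_i\mid\mathbf Z]$ and $\xi_i'=Y_i-\mathbb E[Y_i\mid\mathbf Z]$ satisfy $\operatorname{Var}(\sum_i\xi_i\xi_i'\mid\mathbf Z)\le\Lambda n$.

Fix a level $\alpha\in(0,1/3)$ and a number $\delta\in(0,1)$. The positive constants $c,C$ may change from line to line and depend only on $p,B,\alpha,\delta$.

## 4 Relational Independence Tests

We first give the representation and then the two tests. All proofs are in the Appendix.

### 4.1 Sufficient Aggregate Representations

The representation is the histogram of the neighbors on a grid that is uniform on the logit scale. Up to normalization, it is the kernel mean embedding whose features are the cell indicators.

**Theorem 1.** *Let $d\ge1$, $0<\varepsilon\le1/4$ and $T=\log(d/\varepsilon)$. Put*
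$$s=\begin{cases}(T/\varepsilon)^{2/3},&p=1,\\ T^{p-1}\varepsilon^{-2(p-1)/p},&p\ge2.\end{cases}$$
*There are a grid with at most $CT^{p(p+1)}\varepsilon^{-2p}$ cells and a linear space $\mathcal V_{d,\varepsilon}$ of polynomials in its cell counts, with*
$$\log\dim\mathcal V_{d,\varepsilon}\le Cs\log^{5/2}(T/\varepsilon),$$
*such that for every $\mu$ as in A1 and every $f\in\mathcal M_d$,*
$$\min_{v\in\mathcal V_{d,\varepsilon}}\mathbb E\,(f-v)^2(Z_1,\dots,Z_d)\le\varepsilon .$$
*The grid and the space depend only on $d,\varepsilon,p,B$.*

Rounding the attributes up and down does not give this result. Even for a threshold on the sum, the two roundings are close only when the mesh is below $d^{-1/2}$. The proof uses symmetry instead, to reduce the problem to the geometry of up-sets of a single neighbor.

### 4.2 Marginal Test

For detection, one feature is enough. Define
$$\psi(u)=\sum_{k=1}^pu_k+\Big(\frac1d+\prod_k(1-u_k)\Big)^{-1/2}-\Big(\frac1d+\prod_ku_k\Big)^{-1/2}.$$
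A law is *associated* if any two bounded nondecreasing functions have nonnegative covariance. This always holds when $p=1$ or the coordinates are independent.

**Proposition 1.** *Assume A1 with $\mu$ associated. Then $\mathbb E\psi(Z_1)^2\le C(\log d)^p$. Moreover, for all $N\le d$ and $f\in\mathcal M_N$,*
$$\operatorname{Cov}\Big(f(Z_1,\dots,Z_N),\ N^{-1/2}\sum_{j\le N}\psi(Z_j)\Big)\ge c\,\mathbb E|f-\mathbb Ef|.$$

No fixed bounded kernel has this property. Take $p=1$, uniform $\mu$ and $f=\mathbf 1\{\max_jZ_j>1-1/d\}$. Then $\mathbb E|f-\mathbb Ef|\ge c$. But if a feature map $\phi$ has norm at most one, the covariance of $f$ with $d^{-1/2}\sum_j\phi(Z_j)$ has norm at most $2/\sqrt d$.

Let $H=I-\frac1n\mathbf 1\mathbf 1^\top$, $D=\operatorname{diag}(d_i)$ and $\boldsymbol\psi=(\psi(Z_j))_j$. The test rejects for large values of
$$S=\mathbf Y^\top HD^{-1/2}AH\boldsymbol\psi ,$$
and is calibrated by permuting the entries of $\boldsymbol\psi$. It does not use $\mu$, $B$ or $\Lambda$.

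**Theorem 2.** *Assume A1 with $\mu$ associated.*

*(a) The test has level $\alpha$ whenever $\mathbf Y$ is independent of $\mathbf Z$, whatever the dependence within $\mathbf Y$. Under A2 with equal means $\mathbb EY_i$, its power is at least $1-\alpha$ if*
$$\rho\ge C\sqrt{\frac{\Lambda(\log d)^p}{n}}+C\,\frac{d^2(\log d)^p\log^2n}{d_{\min}\,n}.$$

*(b) On every $d$-regular graph, every test of level $\alpha$ has power at most $2\alpha$ at some law that satisfies A2 with $\Lambda=1$, has equal means, and has $\rho\ge c\sqrt{(\log d)^p/n}$.*

Thus the minimax rate is $(\log d)^{p/2}/\sqrt n$, up to constants, for bounded $\Lambda$ on every regular graph with $d\le\sqrt n/(\log n)^{p/2+2}$.

### 4.3 Conditional Test

Regress $\mathbf X$ and $\mathbf Y$ by least squares on $\mathcal V_{d_i,\varepsilon}$, separately for each degree. Let $P$ be the resulting projection on $\mathbb R^n$, and put
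$$\hat\theta=\tfrac1n\mathbf X^\top(I-P)\mathbf Y .$$
The test rejects when $|\hat\theta|>2\varepsilon/\alpha$. Define
$$r=\frac{\log d}{(\log n)^{3/2}}\quad(p=1),\qquad r=\left(\frac{\log d}{(\log n)^{1/(p-1)}}\right)^{p/2}\quad(p\ge2).$$

**Theorem 3.** *Consider the laws that satisfy A1 and A3, and let $n\ge C$.*

*(a) Let $G$ be any graph with $\Lambda d\le n^{1-\delta}$. For a suitable $\varepsilon$, the test has level $\alpha$ whenever $\theta=0$. It has power at least $1-\alpha$ whenever $|\theta|\ge r(\log\log n)^C$.*

*(b) Let $G$ be any $d$-regular graph with $d\ge(\log n)^C$ in which any two nodes have at most $d/2$ common neighbors. There is a law with binary responses, $\Lambda=1$ and*
$$\theta\ge c\min\{1,\ r/(\log\log n)^{p/2}\}$$
*at which every level-$\alpha$ test of $X_i\perp Y_i\mid\sigma_i$ has power at most $\alpha+1/n$.*

The lower bound rests on a deterministic monotone mechanism that uses the fine detail of a neighborhood to imitate independent noise. Two responses that share this mechanism are conditionally independent, yet they look as if they shared an unobserved cause.

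## 5 Conclusion

For monotone mechanisms, a histogram of polylogarithmic size is sufficient for a relational variable, and ignorance of the aggregation function costs only a power of $\log d$. Conditioning on a relational variable is exponentially harder than detecting dependence on it.

The results assume that the aggregated attribute is independent across nodes and that $p$ is fixed. The marginal lower bound uses mechanisms that vary between nodes, and we do not claim that the dependence on $\Lambda$ is optimal. Latent homophily in $\mathbf Z$ and the exact powers of $\log\log n$ remain open.

## References

- R. Ahsan, Z. Fatemi, D. Arbour, E. Zheleva. Non-parametric inference of relational dependence. *UAI*, 2022.
- A. Barbour, P. Hall. On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.*, 1984.
- I. Benjamini, G. Kalai, O. Schramm. Noise sensitivity of Boolean functions and applications to percolation. *Publ. Math. IHÉS*, 1999.
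- G. Biau. Influence as soft sparsity: estimation of monotone functions on $\{0,1\}^d$. arXiv:2605.19648, 2026.
- A. Blum, C. Burch, J. Langford. On learning monotone Boolean functions. *FOCS*, 1998.
- S. Bobkov, F. Götze. Discrete isoperimetric and Poincaré-type inequalities. *Probab. Theory Related Fields*, 1999.
- N. Bshouty, C. Tamon. On the Fourier spectrum of monotone functions. *J. ACM*, 1996.
- M. Comola, C. Comunello, A. Gupta. A nonparametric test for cross-unit spillovers. arXiv:2608.00136, 2026.
- C. Gao, C. Harshaw, F. Sävje, Y. Wang. On the impossibility of specification testing of interference models based on exposure mappings. arXiv:2605.09726, 2026.
- M. Granovetter. Threshold models of collective behavior. *Amer. J. Sociol.*, 1978.
- R. Hore, J. Soloff, R. Barber, R. Samworth. Testing conditional independence under isotonicity. arXiv:2501.06133, 2025.
- S. Lee, V. Honavar. A kernel conditional independence test for relational data. *UAI*, 2017.
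- R. Shah, J. Peters. The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.*, 2020.
- A. Syed, A. Nambiar, J. Siegel. Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377, 2026.
- M. Talagrand. Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis' graph connectivity theorem. *Geom. Funct. Anal.*, 1993.
- M. Talagrand. How much are increasing sets positively correlated? *Combinatorica*, 1996.
- S. Wager, S. Athey. Estimation and inference of heterogeneous treatment effects using random forests. *JASA*, 2018.
- E. Wagstaff, F. Fuchs, M. Engelcke, M. Osborne, I. Posner. Universal approximation of functions on sets. *JMLR*, 2022.
- H. Witsenhausen. On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.*, 1975.

## Appendix A: Proofs

We write $|U|$ for Lebesgue measure. An *up-set* is a set whose indicator is nondecreasing. Besides textbook inequalities, we use two published results.

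- For i.i.d. pairs $(V_j,V_j')$, the maximal correlation between $(V_j)_j$ and $(V_j')_j$ equals that between $V_1$ and $V_1'$ [Witsenhausen, 1975].
- The total variation distance between $\mathrm{Bin}(d,x)$ and $\mathrm{Poisson}(dx)$ is at most $x$ [Barbour and Hall, 1984].

We also use the bound
$$\operatorname{Var}\sum_ig_i(\sigma_i)\le d\sum_i\operatorname{Var}g_i(\sigma_i).\tag{1}$$
It follows from the Hoeffding decomposition and Cauchy–Schwarz, because a nonempty set of nodes lies in at most $d$ neighborhoods.

### A.1 A Variance Inequality for Symmetric Functions

For a $\{0,1\}$-valued $f$, the *section* is the random set $U=\{z:f(z,Z_2,\dots,Z_N)=1\}$. Put $v(U)=\mu(U)(1-\mu(U))$.

**Lemma 1.** *Let $f$ be a symmetric $\{0,1\}$-valued function of $N$ i.i.d. variables with any law $\mu$. Then*
$$\operatorname{Var}f\le\mathbb E\min\{\sqrt{Nv(U)},\ Nv(U)\}.$$

*Proof.* Let $Z'$ be an independent copy of $Z$, and let $U_k=\{z:f(Z_{<k},z,Z'_{>k})=1\}$. This set has the law of $U$. The $k$th martingale difference of $f$ is $\mathbb E[\mathbf 1_{U_k}(Z_k)-\mu(U_k)\mid Z]$. Hence
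$$\operatorname{Var}f=\sum_k\mathbb E\operatorname{Cov}\big(f(Z),\mathbf 1_{U_k}(Z_k)\mid Z_{<k},Z'\big).$$
Under this conditioning $U_k$ is fixed, and $f$ is symmetric in $Z_k,\dots,Z_N$. So the covariance is unchanged if $\mathbf 1_{U_k}(Z_k)$ is replaced by the average of $\mathbf 1_{U_k}(Z_j)$ over $j\ge k$. By Cauchy–Schwarz it is at most $\frac12\sqrt{v(U_k)/(N-k+1)}$.

The covariance is also at most $v(U_k)$, since it equals $v(U_k)$ times a difference of two conditional means of $f$. Sum over $k$ and use $\sum_{j\le N}j^{-1/2}\le2\sqrt N$. ∎

### A.2 Up-Sets of a Single Neighbor

In A.2 and A.3 we replace each coordinate $u$ by $t=\log\frac u{1-u}$. Lebesgue measure becomes the law $\lambda$ on $\mathbb R^p$ with density $\prod_k\omega(t_k)$, where $\omega(t)=e^t/(1+e^t)^2$. Thus $\lambda/B\le\mu\le B\lambda$. Let $\nu$ be the probability measure with density $\pi^{-p}\prod_k\sqrt{\omega(t_k)}$.

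Since $|(\log\omega)'|\le1$, a shift by $\pm h\mathbf 1$ changes either density by a factor of at most $e^{ph}$. So for $\gamma\in\{\lambda,\nu\}$, bounded $g$ and $0<h\le1$,
$$\int[g(t+h\mathbf 1)-g(t-h\mathbf 1)]\,d\gamma\le Ch\int|g|\,d\gamma .\tag{2}$$

Round $T$ up to a power of two and put $\kappa=T^{p/2}$. Call a function or a set *clipped* if it depends on $t$ only through the coordinatewise projection of $t$ onto $[-T,T]^p$.

Let $\mathcal P_{-1}=\{\mathbb R^p\}$. For $l\ge0$, let $\mathcal P_l$ be the grid that cuts each axis at the multiples of $h_l=2^{-l}T$ in $[-T,T]$. Each cell has at most $4^p$ children at the next level. Put $\bar h_l=\min(1,h_l)$ and $\bar h_{-1}=1$. If $\phi$ is clipped and nondecreasing, and $t,t'$ lie in one cell of $\mathcal P_l$ with $l\ge0$, then
$$\phi(t-h_l\mathbf 1)\le\phi(t')\le\phi(t+h_l\mathbf 1).\tag{3}$$
Write $\nu^*(U)=\min\{\nu(U),\nu(U^c)\}$ and $v_Q(U)=\mu(Q)\operatorname{Var}_\mu(\mathbf 1_U\mid Q)$.

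**Lemma 2.** *Let $U$ be a clipped up-set, and let $\phi$ be bounded, clipped and nondecreasing.*

*(a) For all $l\ge-1$, $\ \sum_{Q\in\mathcal P_l}\sqrt{v_Q(U)}\le C\,\bar h_l^{\,1-p/2}\,\nu^*(U)$.*

*(b) If $h_l\le1$, then $\|\phi-\mathbb E_\mu[\phi\mid\mathcal P_l]\|^2_{L^2(\mu)}\le Ch_l\operatorname{Var}_\mu\phi$.*

*(c) There is a function $\zeta$, not depending on $U$, with $\int\zeta\,d\mu=0$, $\int\zeta^2d\mu\le C\kappa^2$ and $\int_U\zeta\,d\mu\ge\nu^*(U)/2$.*

*Proof.* (a) Suppose first that $h=h_l\le1$. Every cell satisfies $\sqrt{\mu(Q)}\le Ch^{-p/2}\nu(Q)$. Indeed, $\omega$ varies by a factor of at most $e$ along a bounded side. An unbounded side has $\lambda$-mass of order $e^{-T}$ and $\nu$-mass of order $e^{-T/2}$.

Only cells that meet both $U$ and $U^c$ contribute. By (3) they lie in $\{t:t+h\mathbf 1\in U,\ t-h\mathbf 1\notin U\}$. By (2) with $g=\mathbf 1_U$ or $g=\mathbf 1_U-1$, this set has $\nu$-measure at most $Ch\,\nu^*(U)$.

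For a coarser level, suppose that $\nu^*(U)=\nu(U)$; the other case is symmetric. Use $v_Q(U)\le\mu(Q\cap U)$ and the subadditivity of the square root. The sum is then at most $\sum\sqrt{\mu(Q')}$, taken over the cells $Q'$ of mesh one that meet $U$. By (3) this is at most $C\nu\{t:t+\mathbf 1\in U\}\le C\nu(U)$.

(b) Center $\phi$ under $\mu$. By (3), the error at $t$ is at most $\phi(t+h_l\mathbf 1)-\phi(t-h_l\mathbf 1)$. For $a\ge b$ we have $(a-b)^2\le2(a|a|-b|b|)$. Now apply (2) with $g=\phi|\phi|$ and $\gamma=\lambda$.

(c) Let $\chi(t)=\sum_k\operatorname{sign}t_k$. On a line parallel to axis $k$, the set $U$ is an upper ray. If the ray has mass $a$ under the corresponding factor of $\nu$, the integral of $\operatorname{sign}t_k$ over it is $\min(a,1-a)\ge a(1-a)$. The Efron–Stein inequality gives
$$\int_U\chi\,d\nu\ge\nu(U)\nu(U^c)\ge\nu^*(U)/2.$$
Let bars denote images under the projection, and let $\zeta=\chi\,d\bar\nu/d\bar\mu$, evaluated at the projected point. Then $\int_V\zeta\,d\mu=\int_V\chi\,d\nu$ for every clipped $V$, including $V=\mathbb R^p$. Finally,
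$$\int\zeta^2d\mu\le p^2B\int(d\bar\nu/d\bar\lambda)^2d\bar\lambda\le p^2B\,(2T/\pi^2+C)^p. \qquad∎$$

### A.3 Proof of Theorem 1

It is enough to reach error $C\varepsilon$ and then rescale $\varepsilon$. The distance to a linear space is convex, and $f=\int_0^1\mathbf 1\{f>y\}\,dy$. So we may assume that $f$ is $\{0,1\}$-valued. Projecting all its arguments onto $[-T,T]^p$ changes $f$ with probability at most $2pBde^{-T}\le C\varepsilon$. So we may also assume that $f$ is clipped in each argument.

The section $U$ is then a clipped up-set. By symmetry,
$$d\,\mathbb E\int_U\zeta\,d\mu=\mathbb E\Big[f\sum_j\zeta(Z_j)\Big]\le C\kappa\sqrt d .$$
Together with Lemma 2(a,c), this gives
$$\sqrt d\ \mathbb E\sum_{Q\in\mathcal P_l}\sqrt{v_Q(U)}\le C\kappa\,\bar h_l^{\,1-p/2}.\tag{4}$$

Put $R=\kappa/\varepsilon$ and $k=\lceil R^2\rceil$. Let $J$ be the first level with $h_J\le1/k$. The grid of the theorem is $\mathcal P_J$. The number $K$ of cells at all levels up to $J$ is at most $C(Tk)^p\le CT^{p(p+1)}\varepsilon^{-2p}$. Both $J$ and $\log(K/\varepsilon)$ are at most $C\log R$.

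For a cell $Q$ of level less than $J$, let $W_Q$ be the space of functions that are supported on $Q$, are constant on its children and have $\mu$-mean zero. There is an orthogonal decomposition
$$L^2(\mu)=W_0\oplus\bigoplus_QW_Q\oplus W_\infty ,$$
where $W_0$ is the space of constants and $W_\infty$ is the orthogonal complement of the $\mathcal P_J$-measurable functions.

Taking tensor products gives $f=\sum_wf_w$. Here $w=(w_1,\dots,w_d)$ is a word whose letters are $0$, $\infty$ or cells. Give $w$ the mass $\mathsf m(w)=\|f_w\|^2$, and let $|w|$ be its number of nonzero letters. We discard words of total mass at most $C\varepsilon$.

**Step 1: long words.** Select each index independently with probability $1/k$. Condition on the selection and on the unselected variables. Lemma 1 and (4) with $l=-1$ bound the expected conditional variance:
$$\sum_w\big(1-(1-1/k)^{|w|}\big)\mathsf m(w)\le\sqrt{d/k}\ \mathbb E\sqrt{v(U)}\le C\varepsilon .\tag{5}$$
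So the words with $|w|>k$ have mass at most $C\varepsilon$. Discard them.

**Step 2: fine letters.** Let $F_l(w)$ count the letters that are $\infty$ or cells of level at least $l$. The function $g=\sum_w(1-1/k)^{|w|}f_w$ is the average of $f$ over a resampling of the selected variables. It is therefore clipped and nondecreasing. For $l\le J$ with $h_l\le1$, apply Lemma 2(b) to $g$ in each argument and sum:
$$\sum_w(1-1/k)^{2|w|}F_l(w)\,\mathsf m(w)\le Ch_l\sum_w(1-1/k)^{2|w|}|w|\,\mathsf m(w)\le Ch_lk\varepsilon .$$
The last step uses (5) and the inequality $ax(1-x)^{2a}\le1-(1-x)^a$ for integers $a\ge0$.

Since $(1-1/k)^{2k}\ge1/16$, the words with $|w|\le k$ and $F_l(w)\ge h_lk$ have mass at most $C\varepsilon$. Taking $l=J$, we discard all words that contain $\infty$.

**Step 3: occurrence of a cell.** Fix $Q$. Let $\mathcal G$ record which $Z_j$ lie in $Q$, together with the values of all the others. Conditional expectation given $\mathcal G$ annihilates the subspace of every word that contains $Q$. Hence
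$$\mathsf m\{w\text{ contains }Q\}\le\mathbb E\operatorname{Var}(f\mid\mathcal G).$$
Let $N$ be the number of points in $Q$, and let $U^j$ be the section in argument $j$. When $N\ge1$, Lemma 1 for the law $\mu(\cdot\mid Q)$ gives
$$\operatorname{Var}(f\mid\mathcal G)\le N^{-1/2}\sum_j\mathbf 1_Q(Z_j)\ \mathbb E\Big[\sqrt{v_Q(U^j)/\mu(Q)}\ \Big|\ \mathcal G\Big].$$

Put $\ell=8\log(K/\varepsilon)$. The event $1\le N<d\mu(Q)/\ell$ is empty unless $d\mu(Q)>\ell$. By the Chernoff bound it has probability at most $e^{-\ell/8}=\varepsilon/K$. Since $U^j$ is independent of $Z_j$,
$$\mathsf m\{w\text{ contains }Q\}\le\sqrt{\ell d}\ \mathbb E\sqrt{v_Q(U)}+\varepsilon/K .$$
Let $N_l(w)$ be the number of *distinct* cells of level $l$ in $w$. By (4), for any set $I$ of levels,
$$\sum_w\mathsf m(w)\sum_{l\in I}N_l(w)\le\varepsilon\Big(1+C(\log R)^{3/2}R\max_{l\in I}\bar h_l^{\,1-p/2}\Big).\tag{6}$$

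**Step 4: few distinct letters.** Suppose that $p\ge2$. Let $l_*$ be the first level with $h_{l_*}\le R^{-2/p}$. Use Step 2 at $l_*$, and use (6) with Markov's inequality for the coarser levels. Outside mass $C\varepsilon$, the number of distinct cells in a word is at most
$$CR^{2-2/p}+C(\log R)^{3/2}R\cdot R^{1-2/p}.$$

Suppose that $p=1$, and let $h_*=(T/R)^{2/3}$. The root and the levels with $h_l\ge h_*$ contain at most $CT/h_*$ cells in all. Use (6) for the other levels. Outside mass $C\varepsilon$, the number of distinct cells is at most
$$CT/h_*+C(\log R)^{3/2}R\sqrt{h_*}\le C(\log R)^{3/2}T^{1/3}R^{2/3}.$$
In both cases the bound is at most $s'=\lceil Cs(\log R)^{3/2}\rceil$. Discard the words that exceed $s'$.

**Step 5: polynomials.** The sum of the remaining $f_w$ is symmetric, and its squared distance from $f$ is at most $C\varepsilon$. Expand its factors in indicators of children, and symmetrize. It becomes a linear combination of sums
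$$\sum_{j_1,\dots,j_a\text{ distinct}}\ \prod_{b\le a}\mathbf 1_{Q_b}(z_{j_b}),$$
each with $a\le k$ and with at most $4^ps'$ distinct cells $Q_b$.

Any two cells are nested or disjoint. Order them so that each cell precedes the cells that strictly contain it. Counting the choices of $j_1,j_2,\dots$ in turn shows that the sum equals
$$\prod_{b\le a}\big(N(Q_b)-\#\{b'<b:Q_{b'}\subseteq Q_b\}\big),$$
where $N(Q)$ is the number of points in $Q$. Each $N(Q)$ is a sum of counts of $\mathcal P_J$.

Let $\mathcal V_{d,\varepsilon}$ be spanned by the monomials of degree at most $k$ in the counts $N(Q)$ that involve at most $4^ps'$ cells. This space does not depend on $\mu$. Its dimension is at most $(1+Kk)^{4^ps'}$, and $\log R\le C\log(T/\varepsilon)$. ∎

### A.4 Proofs for the Marginal Test

*Proof of Proposition 1.* Write $\psi=\psi_0+\psi_+-\psi_-$ for the three terms of its definition. A product of $p$ uniform variables has density $(\log\frac1y)^{p-1}/(p-1)!$, which gives $\mathbb E\psi^2\le C(\log d)^p$. Also $\mathbb E\psi_+\le2^pB$.

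We claim that every up-set $U$ satisfies
$$\operatorname{Cov}(\mathbf 1_U,\psi)\ge c\min\{\sqrt{v(U)},\ \sqrt d\,v(U)\}.\tag{7}$$
By reflection and complementation, assume that $0<a=\mu(U)\le1/2$. The functions $\psi_0$, $\psi_+$ and $-\psi_-$ are nondecreasing, so each has nonnegative covariance with $\mathbf 1_U$.

Let $h=1/(4pB)$ and $g(u)=(1-\operatorname{dist}_\infty(u,U)/h)_+$. Then $g=1$ on $U$, and $\psi_0-hg$ is nondecreasing. If $g(u)>0$, then $u+h\mathbf 1$ lies in $U$ or outside the cube. So $|\{g>0\}\setminus U|\le ph$ and $\mathbb Eg\le3/4$. By association,
$$\operatorname{Cov}(\mathbf 1_U,\psi_0)\ge h\operatorname{Cov}(\mathbf 1_U,g)=ha(1-\mathbb Eg)\ge ha/4 .$$
For $u\in U$ we have $\prod_k(1-u_k)\le|U|\le Ba$. Thus $\psi_+\ge\Theta:=(Ba+1/d)^{-1/2}$ on $U$. Therefore
$$\operatorname{Cov}(\mathbf 1_U,\psi)\ge ha/4+a(\Theta-2^pB)_+\ge ca\Theta ,$$
which implies (7).

For $\{0,1\}$-valued $f$, the covariance in the proposition equals $\sqrt N\,\mathbb E\operatorname{Cov}_\mu(\mathbf 1_U,\psi)$, where $U$ is the section. By (7) and Lemma 1, it is at least $c\operatorname{Var}f=\frac c2\mathbb E|f-\mathbb Ef|$. For general $f$, integrate over the level sets $\{f>y\}$. ∎

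*Proof of Theorem 2(a).* Under the null, $\boldsymbol\psi$ is exchangeable given $\mathbf Y$. This gives the level.

For the power, put $\kappa=(\log d)^{p/2}$ and $M=D^{-1/2}A$. Then $\|M\|_F^2=n$ and $\|M\|_{\rm op}^2\le d$. The statistic is unchanged if we center $\psi$ and subtract the common mean from $\mathbf Y$. So write $\mathbf Y=\tilde f+\xi$, where $\tilde f_i=f_i(\sigma_i)-\mathbb Ef_i(\sigma_i)$. Note that $\mathbb E\|\tilde f\|^2\le n\rho$. With $\Pi=I-H$,
$$S=\tilde f^\top M\boldsymbol\psi-\tilde f^\top(\Pi M+HM\Pi)\boldsymbol\psi+\xi^\top HMH\boldsymbol\psi .$$
The last term has second moment at most $C\Lambda\kappa^2n$. Since $\Pi$ has rank one, the middle term has mean absolute value at most $C\kappa\sqrt{dn\rho}$.

The first term has mean at least $cn\rho$ by Proposition 1. Since $|\psi|\le C\sqrt d$, Bernstein's inequality gives $\mathbb P(|(M\boldsymbol\psi)_i|>t)\le n^{-4}$ for $t=C\kappa\sqrt{d/d_{\min}}\log n$. Also $|(M\boldsymbol\psi)_i|\le Cn$. By (1), the first term has variance at most $dt^2n\rho+C$.

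Under permutation, $S$ has mean zero and variance $\|u\|^2\|H\boldsymbol\psi\|^2/(n-1)$, where $u=HM^\top H\mathbf Y$. Here $\mathbb E\|u\|^2\le dn\rho+\Lambda n$.

Put $E=\kappa\sqrt{\Lambda n}+t\sqrt{dn\rho}$. By Markov's inequality, with probability at least $1-\alpha$ we have both $S\ge cn\rho-CE$ and permutation variance at most $CE^2$. The condition on $\rho$ makes $n\rho/E$ as large a constant as we wish. Chebyshev's inequality then gives a p-value of at most $\alpha$. ∎

*Proof of Theorem 2(b).* Let $\mu$ be uniform and let $L_0=\max\{1,\lfloor p^{-1}\log_2d\rfloor\}$. For $a\in\{1,\dots,L_0\}^p$, put $U_a=\prod_k(1-2^{-a_k},1)$. The number of neighbors in $U_a$ is binomial with variance at least $c$, so its atoms are bounded away from one. Hence some threshold on this number defines a $\{0,1\}$-valued $g_a\in\mathcal M_d$ with $\operatorname{Var}g_a\ge c$.

The indicators of $U_a$ and $U_{a'}$ have correlation in $[0,\,2\cdot2^{-\|a-a'\|_1/2}]$. By Witsenhausen's theorem, the same upper bound holds for the correlation of $g_a$ and $g_{a'}$. So the average $\bar g$ of the $g_a$ has variance at most $C/L_0^p$.

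Give node $i$ the mechanism $f_i=\frac12+\eta(g_{a_i}-\mathbb Eg_{a_i})$, where $\eta=c\sqrt{L_0^p/n}\le1/2$. Let the responses be binary and conditionally independent. Every such law has $\rho\ge c\eta$.

Now draw the $a_i$ independently and uniformly. In the mixture, given $\mathbf Z$, the $Y_i$ are independent with means $\frac12+\eta(\bar g(\sigma_i)-\mathbb E\bar g)$. Its Kullback–Leibler divergence from the null of independent fair coins is at most $4n\eta^2\operatorname{Var}\bar g$. This is at most $2\alpha^2$ for small $c$. Pinsker's inequality completes the proof. ∎

### A.5 Proof of Theorem 3(a)

Take $\varepsilon=r(\log\log n)^{C_1}$. If $\varepsilon>1/4$, the test that never rejects suffices, because $|\theta|\le1/4$. Otherwise $T\le C\log d\cdot\log\log n$ and $\log(T/\varepsilon)\le C\log\log n$. For large $C_1$ and $n$, Theorem 1 gives $\dim\mathcal V_{d_i,\varepsilon}\le n^{\delta/2}$ for every $i$. Thus $\operatorname{rank}P\le dn^{\delta/2}$.

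Write $\mathbf X=f+\xi$ and $\mathbf Y=g+\xi'$, where $f$ and $g$ are the vectors of conditional means. By Theorem 1, $\mathbb E\|(I-P)f\|^2$ and $\mathbb E\|(I-P)g\|^2$ are at most $n\varepsilon$. Expand
$$n\hat\theta=\xi^\top\xi'+f^\top(I-P)g-\xi^\top P\xi'+\xi^\top(I-P)g+f^\top(I-P)\xi'.$$
The first term has mean $n\theta$. By A3 and (1), its variance is at most $(\Lambda+d)n$. Since $P$ is a function of $\mathbf Z$, the other four terms have mean absolute values at most $n\varepsilon$, $\Lambda dn^{\delta/2}$, $\sqrt{\Lambda n\varepsilon}$ and $\sqrt{\Lambda n\varepsilon}$. Hence
$$\mathbb E|\hat\theta-\theta|\le\varepsilon+Cn^{-\delta/2}\le2\varepsilon .$$
Markov's inequality gives the level, and gives power $1-\alpha$ when $|\theta|>4\varepsilon/\alpha$. ∎

### A.6 Proof of Theorem 3(b)

Let $\mu$ be uniform. We build non*increasing* functions and subtract them from one at the end.

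A *layer* consists of disjoint cells $Q_1,\dots,Q_M$ with $V_e=d|Q_e|\ge1$, and a bounded function $\phi\ge0$, such that
$$\phi_\tau=\phi+\sum_e\tau_eV_e^{-1/2}\mathbf 1_{Q_e}$$
is nonincreasing for every $\tau\in\{0,1\}^M$. For a multiset $x$ of $d$ points with counts $N(Q_e)$, put $y_e=(N(Q_e)-V_e)/\sqrt{V_e}$ and
$$\ell_\tau=\sum_j\phi(x_j)+\sum_e\tau_ey_e,\qquad \Gamma=\log\sum_\tau\exp\ell_\tau=\sum_j\phi(x_j)+\sum_e\log(1+\exp y_e).$$
Let $(\gamma_\tau)$ be a table of independent standard Gumbel variables, and put $\Phi=\max_\tau(\ell_\tau+\gamma_\tau)$. Each $\ell_\tau$ equals $\sum_j\phi_\tau(x_j)$ up to a constant. So $\Gamma$ and every realization of $\Phi$ are symmetric and nonincreasing.

**Lemma 3.** *Let $G$ be as in Theorem 3(b). There is an absolute constant $C_0$ such that the following hold for every layer with $M\ge C_0\log n$.*

*(i) There are independent standard Gumbel variables $\xi_1,\dots,\xi_n$, independent of $\mathbf Z$, such that $\Phi(\sigma_i)=\Gamma(\sigma_i)+\xi_i$ for all $i$ with probability at least $1-n^{-2}$.*

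*(ii) Let $\varsigma^2\ge\max\{1,\ d\int\phi_{(1,\dots,1)}^2\}$, and let $\xi,\xi'$ be independent standard Gumbel variables, independent of $\mathbf Z$. For some $b$,*
$$\mathbb P\big(\Gamma(\sigma_1)+\xi\ge b>\Gamma(\sigma_1)+\xi'\big)\ge c/\varsigma .$$

*Proof.* (i) Condition on $\mathbf Z$, and let $\pi_i(\tau)=\exp(\ell_\tau(\sigma_i)-\Gamma(\sigma_i))$. This is a probability vector. The maximum of $\log\pi_i(\tau)+\gamma_\tau$ is standard Gumbel, and the maximizer has law $\pi_i$.

Assign each $\tau$ to a node that maximizes $\pi_i(\tau)$. Define $\xi_i$ by the same maximum, but use fresh Gumbel variables at all $\tau$ not assigned to $i$. The $\xi_i$ are independent standard Gumbel variables. The identity for node $i$ can fail only if one of the two maximizers is not assigned to $i$. For any such $\tau$, some $i'\ne i$ has $\pi_{i'}(\tau)\ge\pi_i(\tau)$. So the failure probability is at most
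$$2\sum_{i\ne i'}\mathbb E\sum_\tau\sqrt{\pi_i(\tau)\pi_{i'}(\tau)}=2\sum_{i\ne i'}\mathbb E\prod_e\mathrm{aff}\big(y_e(\sigma_i),y_e(\sigma_{i'})\big).$$
Here $\mathrm{aff}(y,y')\le1$ is the Hellinger affinity of the Bernoulli laws with logits $y$ and $y'$.

Fix $i\ne i'$. Their neighbors form one shared group and two private groups. Replace each group size by an independent Poisson variable with that mean. Since $\mathbb P(\mathrm{Poisson}(N)=N)\ge1/(3\sqrt N)$ for $N\ge1$, the original expectation is at most $27d^{3/2}$ times the new one.

The factors are now independent. In each factor, $y$ has mean zero and variance one. The private groups have mean size at least $d/2$, so $\mathbb E(y-y')^2\ge1$. Since $V_e\ge1$, we also have $\mathbb E(y-y')^4\le14$. By the Paley–Zygmund and Chebyshev inequalities, $|y-y'|\ge1/2$ and $|y|\le10$ hold together with probability at least $0.03$. On that event $\mathrm{aff}\le1-c$. The failure probability is therefore at most $54n^2d^{3/2}\exp(-cM)$, which is at most $n^{-2}$ for large $C_0$.

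(ii) Deleting the point $x_j$ changes $\Gamma$ by at most $\phi_{(1,\dots,1)}(x_j)$. The Efron–Stein inequality gives $\operatorname{Var}\Gamma\le\varsigma^2$. By Chebyshev's inequality and the pigeonhole principle, $\mathbb P(|\Gamma-b|\le1)\ge1/(4\varsigma)$ for some $b$. Independently, $\xi\ge1$ and $\xi'<-1$ hold with constant probability. ∎

**Reduction.** Take $L\le n$ layers that satisfy Lemma 3, indexed by $a$, with independent tables and with the thresholds $b_a$ from part (ii). Take also a nondecreasing $F:\{0,1\}^L\to\{0,1\}$. Compare
$$X_i=Y_i=1-F\big((\mathbf 1\{\Phi_a(\sigma_i)\ge b_a\})_a\big)\tag{8}$$
with
$$X_i=Y_i=1-F\big((\mathbf 1\{\Gamma_a(\sigma_i)+\xi_{ia}\ge b_a\})_a\big),\tag{9}$$
where the $\xi_{ia}$ are independent standard Gumbel variables.

For fixed tables, the responses (8) are a deterministic monotone function of $\sigma_i$. They satisfy A3 and are conditionally independent given $\sigma_i$. The law (9) satisfies A3 with $\Lambda=1$. By Lemma 3(i), it is within total variation $1/n$ of the mixture of the null laws (8). So no level-$\alpha$ test has power above $\alpha+1/n$ at (9).

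Let $\beta$ and $\beta'$ be two copies of the bit vector in (9), with the same $\sigma_i$ and independent Gumbel variables. Then (9) has
$$\theta=\mathbb P\big(F(\beta)=1,\ F(\beta')=0\big).$$
It remains to choose the layers and $F$ so that this is large.

**The case $p=1$.** Use one layer, and let $F$ be the identity. Put $L_0=\lfloor\frac12\log_2d\rfloor$ and $m=\lceil C_0\log n/L_0\rceil$. For $1\le a\le L_0$, cut $[2^{-a},2^{1-a})$ into $m$ equal cells. Then $V_e\ge\sqrt d/m\ge1$. Let $\phi(u)$ be the sum of $V_e^{-1/2}$ over the cells that lie entirely to the right of $u$. Every $\phi_\tau$ is nonincreasing.

On the $a$th interval, $\phi_{(1,\dots,1)}\le Cm^{3/2}\sqrt{2^a/d}$. The bound for $a=L_0$ also holds on $(0,2^{-L_0})$. So we may take $\varsigma^2=Cm^3L_0$. Since $m\le C\log n/L_0$, Lemma 3(ii) gives $\theta\ge cL_0/(\log n)^{3/2}\ge cr$.

**The case $p\ge2$: the layers.** Put
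$$m=\lceil C_2(\log n)^{1/(p-1)}\rceil,\qquad q=(\log n)^{C_3},\qquad L_0=\Big\lfloor\frac{\log d}{2p\log q}\Big\rfloor,\qquad L=L_0^p .$$
The assumption $d\ge(\log n)^C$ ensures that $L_0\ge1$ and $\sqrt d\ge m^p$. Also $L\le(\log n)^p$.

For $a\in\{1,\dots,L_0\}^p$, cut the box $\Omega_a=\prod_k(0,q^{-a_k})$ into $m^p$ congruent cells, indexed by $\iota\in\{0,\dots,m-1\}^p$. Each has $V=d|\Omega_a|/m^p\ge1$. Layer $a$ consists of the cells with $\sum_k\iota_k=m-1$. Its function $\phi$ equals $V^{-1/2}$ on the cells with $\sum_k\iota_k<m-1$ and vanishes elsewhere.

Every $\phi_\tau$ is a multiple of the indicator of a down-set. The layer has $\binom{m+p-2}{p-1}\ge C_0\log n$ cells if $C_2$ is large. We may take $\varsigma^2=m^p$, so
$$\mathbb P(\beta_a=1,\ \beta_a'=0)\ge cm^{-p/2}.\tag{10}$$

**The layers are nearly independent.** The cores $\Omega_a^\circ=\prod_k[q^{-a_k-1},q^{-a_k})$ are disjoint, and $|\Omega_a\setminus\Omega_a^\circ|\le p|\Omega_a|/q$. Define $\Gamma_a^\circ$ by replacing each cell count $N(Q)$ in $\Gamma_a$ with $N(Q\cap\Omega_a^\circ)+d|Q\setminus\Omega_a^\circ|$. The function $\Gamma_a$ is $V^{-1/2}$-Lipschitz in each count, so
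$$\mathbb E|\Gamma_a-\Gamma_a^\circ|\le V^{-1/2}\sum_Q\sqrt{d|Q\setminus\Omega_a^\circ|}\le m^p\sqrt{p/q}.$$
The Gumbel density is at most one, so this also bounds the probability that the replacement changes a given bit.

All cores lie in $(0,1/q)^p$. The points in that cube are within total variation $1/q$ of a Poisson process, under which the $\Gamma_a^\circ$ are independent. Hence the law of $(\beta,\beta')$ is within total variation
$$\Delta=2Lm^p\sqrt{p/q}+1/q$$
of a law $\mathbb Q$ under which the pairs $(\beta_a,\beta_a')$ are independent and each pair is exchangeable. Choose $C_3$ so that $\Delta=o(m^{-p/2})$. Then (10) also holds under $\mathbb Q$, with a smaller $c$.

**The choice of $F$.** Work under $\mathbb Q$. Let $|\beta|=\sum_a\beta_a$, and let $\bar\beta$ be its mean. Let $W$ count the indices with $(\beta_a,\beta_a')=(1,0)$. Its mean $\bar W$ is at least $cLm^{-p/2}$. Put $\eta=L^{-1/2}$.

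Select each set $I$ of indices independently with probability
$$1-\exp\big(-e^{-\eta\bar\beta}(e^\eta-1)^{|I|}\big).$$
Let $F(\beta)=1$ if $\beta$ is identically one on some selected set, and $F(\beta)=0$ otherwise. This $F$ is nondecreasing. With $E(\beta)=e^{\eta(|\beta|-\bar\beta)}$, the binomial theorem gives
$$\mathbb P_F\big(F(\beta)=1,F(\beta')=0\big)=e^{-E(\beta')}\Big(1-\exp\big(-E(\beta)(1-e^{-\eta W})\big)\Big).$$
Let $\mathcal E$ be the event that $|\beta|$ and $|\beta'|$ are both within $3\sqrt L$ of $\bar\beta$. On $\mathcal E$, this probability is at least $c\min(1,\eta W)$.

Condition on $(\beta_a,\beta_a')=(1,0)$ for one index $a$. Apply Chebyshev's and Markov's inequalities to the other pairs. They show that $\mathcal E$ and $W\le1+4\bar W$ hold together with conditional probability at least $1/2$. Write $\min(1,\eta W)=W\min(1/W,\eta)$ and sum over $a$:
$$\mathbb E_{\mathbb Q}\big[\mathbf 1_{\mathcal E}\min(1,\eta W)\big]\ge\frac{\bar W}2\min\Big\{\frac1{1+4\bar W},\ \eta\Big\}\ge\frac1{10}\min(1,\eta\bar W).$$
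Therefore some fixed $F$ has
$$\mathbb Q\big(F(\beta)=1,F(\beta')=0\big)\ge c\min\{1,(L_0/m)^{p/2}\}.$$
Returning to the true law costs $\Delta=o(m^{-p/2})$. Since $(L_0/m)^{p/2}\ge c\,r/(\log\log n)^{p/2}$, the proof is complete. ∎
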